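# How many clean observations must be downweighted? Exact swamping–accuracy trade-offs for weighted mean regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted regression methods for outlier detection give weight one to most observations and flag the rest. This paper determines how many uncontaminated observations such a method must flag to estimate a mean regression with confidence $1-\delta$ when the errors have only a finite variance. With $\kappa\log(1/\delta)$ flags, we find the best error constant for every $\kappa>0$ in two settings. For a single coefficient under heteroscedastic, asymmetric errors, the Gaussian constant is attainable if and only if $\kappa\ge1/3$. Rules that flag the largest absolute residuals first miss it for every $\kappa$, even in the location model. For a weighted lasso in high dimensions, the Gaussian squared prediction error is multiplied by exactly $\kappa(e^{1/\kappa}-1)$, and every partial optimum of a trimmed square-root lasso achieves this factor. In both settings, any more accurate rule exceeds the budget with probability tending to one on some outlier-free model.

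## 1 Introduction

An outlier detection method is judged partly by its swamping, the number of good observations that it flags. She and Owen (2011) detect outliers through sparse mean shifts. Gao and Feng (2018) use case weights, with a penalty that keeps most weights equal to one. A separate line of work shrinks large residuals in order to estimate a conditional mean under heavy tails (Catoni, 2012; Fan et al., 2017; Sun et al., 2020). There the shrunken observations are legitimate draws from the model.

Li, Kong, Jiang and Tu (2023) join the two ideas in the penalized weighted Huber-LASSO (PWHL). Under sub-Gaussian errors they state results on exact recovery of the outlier set and on estimation with confidence $1-3/(p+n)$. They also observe that the two goals pull the Huber parameter in opposite directions. This suggests a question about all case-weighted estimators: how much swamping does accurate mean regression require?

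The closest results concern a univariate mean. Put $L=\log(1/\delta)$. Oliveira et al. (2025) show that trimming about $L$ points from each end gives the Gaussian deviation bound up to a factor $4+4\sqrt2$, and they remove this factor under further assumptions. Lee and Valiant (2022) attain the Gaussian constant under a finite variance by discarding total weight $L/3$, spread over the whole sample. They motivate the number $1/3$ by a Poisson calculation for rare Bernoulli events. Sufficiency of $1/3$ in the location model is essentially a consequence of their theorem. We use their estimator as a pilot and their example as the starting point for our lower bounds.

Work on heavy-tailed regression, such as Tajdini et al. (2026), studies optimal rates. We know of no earlier result giving the best accuracy as a function of the number of downweighted observations. We obtain this function exactly, for one coefficient and for sparse prediction. The upper bounds rest on inequalities for trimmed sums, in the spirit of the deletion method of Janson and Ruciński (2004).

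Section 2 defines the estimators. Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Consider i.i.d. observations from $y_i=x_i^\top\beta+\varepsilon_i$, $i=1,\dots,n$, with design matrix $X\in\mathbb R^{n\times p}$. For $\omega\in[0,1]^n$ and $\lambda\ge0$, a *weighted fit* is
$$
\hat\beta(\omega,\lambda)\in\arg\min_b\Big\{\frac12\sum_{i=1}^n\omega_i(y_i-x_i^\top b)^2+\lambda\|b\|_1\Big\}.\tag{1}
$$
When $\lambda=0$ we take a minimizer of least $\ell_1$ norm. A *rule* chooses $(\omega,\lambda)$ from the data in any way, and it flags $\hat k=\#\{i:\omega_i<1\}$ observations.

We write $r_i$ for the residuals, $\Delta=\hat\beta-\beta$ and $\Omega=\operatorname{diag}(\omega)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $X_D$ consists of the rows indexed by $D$.

**Remark 1.** PWHL minimizes
$$
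\tfrac12\sum_i\ell_\alpha(w_ir_i)+\mu\sum_i\varpi_i|1-w_i|+\lambda\|b\|_1,
$$
where $\ell_\alpha$ is the Huber loss with threshold $1/\alpha$. Its optimality condition in $b$ is that of (1), with $\omega_i=w_i^2\min\{1,(\alpha w_i|r_i|)^{-1}\}$. If $\mu\varpi_i<\alpha^{-2}$, optimality in $w_i$ gives $w_i=\min(1,\mu\varpi_i/r_i^2)$ and $\omega_i=w_i^2$. In that case $\hat k$ is the number of reported outliers. Otherwise $\hat k$ also counts residuals clipped by the Huber loss. The Huber lasso and sparse least trimmed squares are rules too.

**Computational algorithm:** For sparse regression we use a trimmed version of the square-root lasso (Belloni et al., 2011), with objective
$$
\|(y-Xb)_{D^c}\|+t\|b\|_1,\qquad |D|=K.\tag{2}
$$
Following Alfons et al. (2013), start from any $D$ and alternate two steps.

1. Minimize (2) over $b$.
2. Stop if $D$ indexes $K$ largest absolute residuals. Otherwise replace $D$ by such a set.

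Each replacement lowers (2), so the procedure stops. We call its output a *partial optimum*. It is a weighted fit with $\omega=1_{D^c}$ and $\lambda=t\|r_{D^c}\|$.

**Selection of tuning parameters:** For sparsity $s$ and at most $q$ corrupted responses, take $K=k+q$ and $t=(1+\eta)\sqrt{2\log(p/s)}$, with $\eta\in(0,1)$ small. The error variance is not needed. Theorem 4 gives the effect of $k$.

## 3 Theoretical results

### 3.1 Deviation inequalities for trimmed sums

For $z\in\mathbb R^n$, let $T_k(z)=\min_{|D|\le k}\sum_{i\notin D}z_i$. With $\varphi(\theta)=\theta\log\theta-\theta+1$, define
$$
C(\kappa)=\sup_{\theta>1}\frac{\theta-1-\kappa\varphi(\theta)}{\sqrt{\varphi(\theta)}},\qquad
V(\kappa)=\sup_{\theta>1}\{\theta-\kappa\varphi(\theta)\}=\kappa(e^{1/\kappa}-1).
$$

**Theorem 1.** Let $Z_1,\dots,Z_n$ be independent, $1\le k\le n$, and $L,\eta,v>0$. Put $\kappa=k/L$ and $M=2+\eta^{-1}e^{1+1/\kappa}$.

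(a) If $\sum_iEZ_i\le\nu$ and $\sum_iEZ_i^2\le v$, then
$$P\{T_k(Z)>\nu+C(\kappa)\sqrt{vL}+\eta\sqrt{vk}\}\le Me^{-L}.$$

(b) If $Z_i\ge0$ and $\sum_iEZ_i\le v$, then
$$P\{T_k(Z)>(V(\kappa)+\eta)v\}\le Me^{-L}.$$

(c) The function $C$ is finite, continuous and nonincreasing on $(0,\infty)$. It equals $\sqrt2$ for $\kappa\ge1/3$ and exceeds $\sqrt2$ for $\kappa<1/3$. As $\kappa\to0$, $\log C(\kappa)\sim1/(2\kappa)$.

Thus deleting $L/3$ terms takes the place of the boundedness assumption in Bernstein's inequality and removes its linear term.

From now on $n\to\infty$, $\delta=\delta_n\to0$ and $L=\log(1/\delta)$. The dimension may grow with $n$.

### 3.2 Estimation of a single coefficient

Here $\lambda=0$, and we impose the following conditions.

C1. Either $x_i\sim N(0,I_p)$, or $p=1$ and $x_i=1$ (the location model). Moreover, $E(\varepsilon_i\mid x_i)=0$ and $\sigma^2=\operatorname{ess\,sup}E(\varepsilon_i^2\mid x_i)\in(0,\infty)$.

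C2. $(p+L)(p+\log^2n)=o(n)$.

Call a rule *$c$-accurate* if, for all large $n$,
$$
P\{|\hat\beta_1-\beta_1|>c\,\sigma\sqrt{L/n}\}\le\delta
$$
for every $\beta$ and every error law allowed by C1. Least squares with Gaussian errors corresponds to $c=\sqrt2$. Call a rule *residual-ordered* if $\omega_i<1$ and $|r_j|>|r_i|$ imply $\omega_j<1$.

**Theorem 2.** Assume C1–C2 and fix $\kappa>0$.

(a) If $c>C(\kappa)$, there is a $c$-accurate rule with $\hat k\le\kappa L$ on every sample.

(b) If $c<C(\kappa)$, there are models $Q_n$ satisfying C1 under which every $c$-accurate rule obeys
$$Q_n\Big\{\hat k\ge\sum_i(1-\omega_i)>\kappa L\Big\}\to1.$$

(c) In the location model there are $c>\sqrt2$ and models $Q_n$ satisfying C1 under which every $c$-accurate residual-ordered rule obeys $Q_n\{\hat k>\kappa L\}\to1$.

**Remark 2.** The models $Q_n$ contain no outliers, so every flag in (b) and (c) is false. Part (b) also shows that the discarded weight $L/3$ cannot be reduced by spreading it over many observations. Part (c) covers PWHL with equal prior weights. The obstruction there is masking: large residuals of one sign use up the budget needed to correct skewness of the other sign.

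### 3.3 High-dimensional sparse regression

Put $H=s\log(p/s)$.

C3. $x_i\sim N(0,I_p)$ and $\|\beta\|_0\le s$. The errors are independent of the covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.

C4. $p/s\to\infty$, $H=o(n)$ and $(L+q)\log n=o(H)$.

Under Gaussian errors and $s\log p=o(n)$, the minimax error is asymptotic to $\sigma\sqrt{2H/n}$ (Su and Candès, 2016). The next theorem identifies the best weighted fit for each realization of the errors. Write $\varepsilon^2=(\varepsilon_i^2)_{i\le n}$ and
$$R_k=\frac{\sqrt{2H\,T_k(\varepsilon^2)}}{n}.$$

**Theorem 3.** Assume C3–C4, fix $\eta\in(0,1)$, and let $k\ge1$ satisfy $k\log n=o(H)$. There are deterministic numbers $M_n$ such that the following hold with conditional probability $1-o(\delta)$ given $\varepsilon$, uniformly in $\varepsilon$ and $\beta$.

(a) After any $q$ responses are replaced arbitrarily, every partial optimum of (2) with $K=k+q$ satisfies
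$$\max\{\|\Delta\|,\ \|X\Delta\|/\sqrt n\}\le(1+2\eta)R_k.$$

(b) If no response is replaced and $\beta$ has $s$ entries of modulus greater than $M_n\|\varepsilon\|$, then every weighted fit with $\hat k\le k$ and any $\lambda\ge0$ satisfies
$$\|X\Delta\|/\sqrt n\ge(1-\eta)R_k.$$

Thus no choice of weights and penalty level, even one that uses $\beta$, asymptotically improves on an arbitrary partial optimum for large signals. Taking the worst case over error laws gives the second trade-off.

**Theorem 4.** Assume C3–C4, fix $\kappa>0$, and consider the guarantee
$$
P\{\|X\Delta\|/\sqrt n>c\,\sigma\sqrt{2H/n}\}\le\delta\quad\text{for all models satisfying C3.}\tag{3}
$$

(a) If $c^2>V(\kappa)$ and $\eta$ is small enough, partial optima of (2) with $K=q+\lfloor\kappa L\rfloor$ satisfy (3) for large $n$, even with $q$ corrupted responses.

(b) If $c^2<V(\kappa)$, there are models $Q_n$ satisfying C3, with symmetric errors and no outliers, under which every rule satisfying (3) obeys $Q_n\{\hat k>\kappa L\}\to1$.

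**Remark 3.** The confidence level of Li et al. (2023) has $L\sim\log(p+n)$. It is allowed by C4 if, for instance, $q=0$, $H=o(n)$, $p\ge n$ and $\log n\ll s\le\sqrt p$. Since $V(\kappa)\to\infty$ as $\kappa\to0$, any rule satisfying (3) with a finite constant then flags at least a constant times $\log p$ clean points under some model. Exact outlier recovery and the Gaussian error rate therefore cannot both extend uniformly to finite-variance errors.

## 4 Numerical values

The table gives the optimal inflation of the Gaussian error when $\kappa\log(1/\delta)$ flags are allowed. The entries are evaluations of the formulas above, not simulation results.

| $\kappa$ | 0.10 | 0.15 | 0.20 | 0.25 | 1/3 | 1 | 5 |
|---|---|---|---|---|---|---|---|
| One coefficient, $C(\kappa)/\sqrt2$ | 4.54 | 1.69 | 1.20 | 1.05 | 1 | 1 | 1 |
| Sparse prediction, $\sqrt{V(\kappa)}$ | 46.93 | 10.85 | 5.43 | 3.66 | 2.52 | 1.31 | 1.05 |

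For one coefficient, the flags need only correct the skewness of a single sum, and a finite $\kappa$ suffices. In high dimensions they must control the energy of the errors, and the inflation decays only as $1+1/(4\kappa)$.

## 5 Conclusions

Under a finite variance, accurate case-weighted mean regression has an unavoidable cost in false flags. That cost is of order $\log(1/\delta)$, and the curves $C$ and $V$ give its exact constant.

The results have limits. The least favourable laws depend on $n$, so the lower bounds concern uniform guarantees. The regression designs are Gaussian, and Section 3.3 assumes independent errors. We make no claim of computational efficiency for the rule in Theorem 2(a). The trade-off for the whole coefficient vector when $H$ and $L$ are comparable remains open.

## Appendix A: Proof of Theorems

We use three standard tools.

**(F1)** If independent events have probabilities summing to at most $m$, then at least $j$ of them occur with probability at most $m^j/j!\le(em/j)^j$.

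**(F2)** (Lee and Valiant, 2022, Theorem 1.) There is an estimator, depending only on $\delta$ and $n$ i.i.d. observations, that is within $(1+o(1))\sqrt{2vL/n}$ of their mean with probability at least $1-\delta$. Here $v$ is their variance, and the $o(1)$ is uniform in the law as $\delta\to0$ and $L/n\to0$.

**(F3)** (Gordon, 1985.) Let $W(\mathcal U)=E\max_{u\in\mathcal U}g^\top u$ for standard normal $g$. If $G$ is a standard Gaussian $m\times p$ matrix and $\mathcal U,\mathcal V$ are compact sets of unit vectors, then
$$
\sqrt m-1-W(\mathcal U)\le E\min_{\mathcal U}\|Gu\|\le E\max_{\mathcal U}\|Gu\|\le\sqrt m+W(\mathcal U),
$$
$$
E\min_{v\in\mathcal V}\max_{u\in\mathcal U}v^\top Gu\ge W(\mathcal U)-W(\mathcal V).
$$
Also, a 1-Lipschitz function of $G$ deviates from its mean by more than $\rho$ with probability at most $2e^{-\rho^2/2}$.

### Proof of Theorem 1

Let $F(a)=\sum_i\min(Z_i,a)-ka$, and let $a^*$ be the positive part of the $k$th largest $Z_i$. Then $T_k(Z)=F(a^*)$. Consequently,
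$$
T_k(Z)\le F(a)+k\gamma\quad\text{whenever }a^*\in[a-\gamma,a].\tag{4}
$$

(a) Fix $a>0$ and put $m=v/a^2$. Choose $\theta>1$ with $m\varphi(\theta)=L$, and let $u=\log\theta$. For $z\le1$ we have $e^{uz}\le1+uz+(e^u-1-u)z^2$. Apply this to $z=\min(Z_i/a,1)$. Markov's inequality gives
$$
P\{F(a)>\nu+C(\kappa)\sqrt{vL}\}\le\exp\{-u(C(\kappa)\sqrt{mL}+k)+m(\theta-1-u)\}.
$$
By the definition of $C$, $C(\kappa)\sqrt{mL}+k\ge m(\theta-1)$. The exponent is therefore at most $-m\varphi(\theta)=-L$.

By (F1) and Markov's inequality, $a^*>(e^{1+1/\kappa}v/k)^{1/2}$ has probability at most $e^{-L}$. The remaining range of $a^*$ is covered by at most $M-1$ intervals $[(j-1)\gamma,j\gamma]$, where $\gamma=\eta\sqrt{v/k}$. A union bound and (4) finish the proof.

(b) Take $u=1/\kappa$ and $m=v/a$. For $z\in[0,1]$ we have $e^{uz}\le1+(e^u-1)z$. Hence
$$
P\{F(a)>V(\kappa)v\}\le\exp\{-u(V(\kappa)m+k)+(e^u-1)m\}=e^{-L}.
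$$
By (F1), $a^*>e^{1+1/\kappa}v/k$ has probability at most $e^{-L}$. Conclude as before with $\gamma=\eta v/k$.

(c) The numerator defining $C$ is positive only if $\log\theta<1+1/\kappa$. Since $\varphi(\theta)\ge(\theta-1)^2/(2\theta)$, we get $C(\kappa)\le\sqrt2\,e^{(1+1/\kappa)/2}$. Taking $\theta=e^{1/\kappa}$ gives $C(\kappa)\ge(V(\kappa)-1)\sqrt\kappa\,e^{-1/(2\kappa)}$. These bounds prove finiteness and the asymptotic formula. As a supremum of decreasing affine functions, $C$ is convex and nonincreasing, and hence continuous.

As $\theta\downarrow1$,
$$
\frac{\theta-1-\kappa\varphi(\theta)}{\sqrt{\varphi(\theta)}}=\sqrt2\Big\{1+\frac{1-3\kappa}{6}(\theta-1)+O((\theta-1)^2)\Big\}.\tag{5}
$$
Thus $C\ge\sqrt2$, with strict inequality when $\kappa<1/3$. Conversely, for $0<u<3$,
$$
u(\theta-1)\le\varphi(\theta)+e^u-1-u\le\varphi(\theta)+\frac{u^2}{2-2u/3}.
$$
Choosing $1/u=1/3+(2\varphi(\theta))^{-1/2}$ gives $\theta-1\le\sqrt{2\varphi(\theta)}+\varphi(\theta)/3$. Hence $C(1/3)=\sqrt2$. ∎

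### A change of measure

**Lemma 1.** Fix $\theta>1$ and $\eta\in(0,1)$, and put $m=(1-\eta)L/\varphi(\theta)$. Let $\pi_i=\pi_n(x_i)$ satisfy $0\le\theta\pi_i\le1/2$, $nE\pi_i\sim m$ and $nE\pi_i^2=o(m)$. Given the $x_i$, let the $B_i$ be independent Bernoulli variables, with means $\pi_i$ under $P$ and $\theta\pi_i$ under $Q$. The $x_i$, and any auxiliary independent variables, have the same law under both measures. Then
$$N:=\sum_iB_i=(\theta+o_Q(1))m,$$
and $P(G_n)\le\delta$ implies $Q(G_n)\to0$.

**Proof.** Under $Q$, the variable $N$ has mean $(\theta+o(1))m$ and variance $O(m)$. The sum $\sum_i(1-B_i)\pi_i$ has mean $(1+o(1))m$ and variance $o(m)$. Since $\log\{(1-\pi)/(1-\theta\pi)\}\ge(\theta-1)\pi$,
$$
\log\frac{dP}{dQ}\ge-N\log\theta+(\theta-1)\sum_i(1-B_i)\pi_i=-(1-\eta+o_Q(1))L.
$$
Therefore $Q(G_n)\le o(1)+e^{(1-\eta/2)L}P(G_n)\to0$. ∎

### Proof of Theorem 2

Put $d=p+L\log n$. Condition C2 gives $d^2=o(nL)$ and $d=o(n)$. By (F3) and a union bound, for any fixed $M$, with probability $1-o(\delta)$,
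$$
\|X^\top X/n-I\|=O(\sqrt{d/n}),\qquad\max_{|D|\le ML}\|X_D\|^2=O(d).\tag{6}
$$
In the location model (6) is immediate. Let $\mathbf e_j$ denote the coordinate vectors.

**(a)** We construct an accurate pilot, show that the budget allows the weighted fit to reach the target interval, and then project the pilot.

*Step 1: the pilot.* Set aside $\lceil L\rceil$ blocks of size $n_1=\lceil\sqrt{pn/L}\rceil$. By C2 they use $o(n)$ observations, and $n_1/p\to\infty$. Least squares on one block has mean squared error at most $\sigma^2p/(n_1-p-1)$. With probability at least $0.99$, it is therefore within $\rho=10\sigma\sqrt{p/(n_1-p-1)}=o(\sigma)$ of $\beta$. More than half of the block estimates have this property, except with probability at most $5^{-L}=o(\delta)$.

As in Hsu and Sabato (2016), let $\tilde\beta$ be the block estimate at the centre of the smallest ball containing more than half of them. On the preceding event, that ball has radius at most $2\rho$ and contains a good estimate. Hence $\|\tilde\beta-\beta\|\le3\rho$.

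Given $\tilde\beta$, the variables $\tilde\beta_1+x_{i1}(y_i-x_i^\top\tilde\beta)$ from the remaining observations are i.i.d. They have mean $\beta_1$ and variance at most $\sigma^2+2\|\tilde\beta-\beta\|^2$. Applying (F2) at level $\delta/2$ gives an estimator $\check\beta_1$ with
$$
|\check\beta_1-\beta_1|\le(\sqrt2+o(1))\sigma\sqrt{L/n}\tag{7}
$$
with probability at least $1-\delta/2-o(\delta)$.

*Step 2: reaching the interval.* Condition on a design satisfying (6). Let $h=X(X^\top X)^{-1}\mathbf e_1$. Then $\|h\|^2=(1+o(1))/n$ and $\|h\|_1\le2$.

Fix a small $\eta>0$ and a large $A\ge1/\eta$. Put $\tau=A\sigma\sqrt{n/L}$ and $D_0=\{i:|\varepsilon_i|>\tau\}$. By (F1), $|D_0|\le\eta L$ except with probability $\delta^2$, provided $A$ is large enough. Also,
$$E\exp(\|\varepsilon_{D_0^c}\|^2/\tau^2)\le\exp\{(e-1)n\sigma^2/\tau^2\}.$$
Hence $\|\varepsilon_{D_0^c}\|^2\le2(1+A^2)n\sigma^2$ except with probability $\delta^2$.

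The variables $Z_i=h_i\varepsilon_i1\{i\notin D_0\}$ are conditionally independent, with
$$
\sum_iEZ_i\le\|h\|_1\sigma^2/\tau\le2\eta\sigma\sqrt{L/n},\qquad\sum_iEZ_i^2\le(1+o(1))\sigma^2/n.
$$
Apply Theorem 1(a) with $k=\lfloor(\kappa-\eta)L\rfloor$ and with $(1+\eta)L$ in place of $L$. Fix $c'\in(C(\kappa),c)$. By continuity of $C$, for small $\eta$ and with probability $1-o(\delta)$, there is a set $D_1$ with $|D_1|\le k$ such that $D=D_0\cup D_1$ satisfies
$$
|D|\le\kappa L,\qquad\sum_{i\notin D}h_i\varepsilon_i=\sum_{i\notin D_1}Z_i\le c'\sigma\sqrt{L/n}.
$$

Let $\Delta$ be the error of least squares after deleting $D$. The normal equations give
$$
\Delta_1=\sum_{i\notin D}h_i\varepsilon_i+\mathbf e_1^\top(X^\top X)^{-1}X_D^\top X_D\Delta.
$$
By (6), $\|\Delta\|\le2\|\varepsilon_{D^c}\|/\sqrt n=O(\sigma)$. The last term is thus $O(\sigma d/n)=o(\sigma\sqrt{L/n})$. Writing $\rho_n=c\sigma\sqrt{L/n}$, we have found admissible weights with $\hat\beta_1\le\beta_1+\rho_n$. The same argument for $-\varepsilon$ gives admissible weights with $\hat\beta_1\ge\beta_1-\rho_n$.

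*Step 3: projection.* The set of weights with $\hat k\le\kappa L$ is compact and star-shaped about $(1,\dots,1)$. Almost surely $\hat\beta_1(\omega,0)$ is continuous on it, so its range is a compact interval $I$. Choose weights whose fit is the point of $I$ nearest to $\check\beta_1$.

By Step 2, $I$ meets $[\beta_1-\rho_n,\beta_1+\rho_n]$. By (7) and $c>\sqrt2$, the latter interval contains $\check\beta_1$. It therefore contains the nearest point of $I$. The total failure probability is at most $\delta/2+o(\delta)$.

**(b)** Choose $\theta>1$ and a small $\eta$ so that $m=(1-\eta)L/\varphi(\theta)$ satisfies
$$
(\theta-1)m-\kappa L\ge c\sqrt{mL}+\eta L.\tag{8}
$$
This is possible because $c<C(\kappa)$. Let $A_n^2=n/(2\theta m)$ and
$$\pi_i=(m/n)\,x_{i1}^2\,1\{|x_{i1}|\le A_n\}.$$
Lemma 1 applies. Define two models by
$$
P:\ \ \beta=\frac mn\mathbf e_1,\quad\varepsilon_i=\frac{B_i-\pi_i}{x_{i1}};\qquad
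Q:\ \ \beta=\frac{\theta m}n\mathbf e_1,\quad\varepsilon_i=\frac{B_i-\theta\pi_i}{x_{i1}}.
$$
Both satisfy C1, and $\sigma^2\le m/n$ under $P$.

The event $\mathcal E=\{\max_i|x_{i1}|\le A_n\}$ has probability tending to one by C2. On $\mathcal E$, both models give $y_i=B_i/x_{i1}$. For a $c$-accurate rule, the event
$$G_n=\mathcal E\cap\{n\hat\beta_1-m>c\sqrt{mL}\}$$
has $P(G_n)\le\delta$. By Lemma 1, $Q(G_n)\to0$.

Now work under $Q$ on $\mathcal E$, and take any weights with $\sum_i(1-\omega_i)\le\kappa L$. The vector $1-\omega$ is a convex combination of indicators of sets of size at most $\lceil\kappa L\rceil$. By (6), $\hat\Sigma=X^\top\Omega X/n$ therefore satisfies $\|\hat\Sigma-I\|=O(\sqrt{d/n})$.

We have $n\hat\beta=\hat\Sigma^{-1}\zeta$, where $\zeta=X^\top\Omega y$ and $\zeta_1=\sum_i\omega_iB_i\ge N-\kappa L$. The vector $y$ has $N=(\theta+o_Q(1))m$ nonzero entries, and $E_Q(\|y\|^21_{\mathcal E})\le\theta m$. Thus (6) gives $\|\zeta\|=O_Q(\sqrt{dL})$. Uniformly over these weights,
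$$
n\hat\beta_1\ge N-\kappa L-O_Q(d\sqrt{L/n})=\theta m-\kappa L-o_Q(L).
$$
By (8), the event $\{\sum_i(1-\omega_i)\le\kappa L\}$ is contained in $G_n$ up to $Q$-probability $o(1)$. This proves (b).

**(c)** Use Lemma 1 with $\pi_i=m/n$, and let $y_i=B_i-3B_i'$. The $B_i'$ are independent Bernoulli$(2\kappa L/n)$ variables under both measures. Under $P$, $n\sigma^2\le m+18\kappa L$. With $Q$-probability tending to one, more than $\kappa L$ of the $B_i'$ equal one.

Suppose also that $\hat k\le\kappa L$. Then $|\hat\beta|\le\sum_i|y_i|/(n-\kappa L)=o_Q(1)$. Points with $B_i'=1$ have residuals at most $-2+o_Q(1)$, while all other absolute residuals are at most $1+o_Q(1)$. A residual-ordered rule therefore flags only negative residuals, which forces $\hat\beta\ge\bar y$. Hence
$$n(\hat\beta-E_Py_1)\ge(\theta-1)m-o_Q(L).$$

As $\eta\downarrow0$,
$$
\frac{(\theta-1)m}{\sqrt{(m+18\kappa L)L}}\longrightarrow\frac{\theta-1}{\sqrt{\varphi(\theta)\{1+18\kappa\varphi(\theta)\}}}.
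$$
By (5) and $\varphi(\theta)=O((\theta-1)^2)$, this limit exceeds $\sqrt2$ for $\theta$ near one. Fix such a $\theta$, take $c$ strictly between $\sqrt2$ and the limit, and take $\eta$ small. The event $\{\hat k\le\kappa L\}$ then implies, up to $Q$-probability $o(1)$, an error that violates $c$-accuracy under $P$. Lemma 1 completes the proof. ∎

### Proof of Theorem 3

Condition on $\varepsilon$. Put $t_0=\sqrt{2\log(p/s)}$, so that $t_0\sqrt s=\sqrt{2H}$. Let $S$ be a set of size $s$ containing the support of $\beta$, and let $\varsigma\in\{\pm1\}^S$ agree with the signs of $\beta$ on that support. Define
$$
\mathcal K=\{u:\|u\|_1\le(2+2/\eta)\sqrt s\,\|u\|\},\qquad
\mathcal C=\{u:\|u\|=1,\ \varsigma^\top u_S+\|u_{S^c}\|_1\le0\}\subset\mathcal K.
$$
Let $\mathcal V$ be the set of unit vectors lying in $\operatorname{span}\{\varepsilon,\mathbf e_i:i\in J\}$ for some $J$ with $|J|=2K$.

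**Lemma 2.** With probability $1-o(\delta)$, the following hold uniformly:
$$
\|X_{D^c}u\|=(1+o(1))\sqrt n\,\|u\|\qquad(u\in\mathcal K,\ |D|\le K),\tag{9}
$$
$$
v^\top Xu\le t_0\|u_{S^c}\|_1+o(\sqrt H)\|u\|\qquad(v\in\mathcal V,\ u\in\mathbb R^p),\tag{10}
$$
$$
\max_{u\in\mathcal C}v^\top Xu\ge(1-o(1))\sqrt{2H}\qquad(v\in\mathcal V).\tag{11}
$$

**Proof.** The set $\mathcal V$ lies in at most $n^{2K}$ subspaces of dimension at most $2K+1$. Hence
$$W(\mathcal V)\le\sqrt{2K+1}+2\sqrt{K\log n}=o(\sqrt H).$$
Let $f(g)=\max_{\|u\|\le1}\{g^\top u-t_0\|u_{S^c}\|_1\}$. For standard normal $g$,
$$
Ef(g)^2=s+(p-s)E(|g_1|-t_0)_+^2\le s+2pe^{-t_0^2/2}=3s.
$$

For unit $v,v'$ and $\|u\|,\|u'\|\le1$,
$$\|vu^\top-v'u'^\top\|_F^2=\|u-u'\|^2+u^\top u'\,\|v-v'\|^2\le\|u-u'\|^2+\|v-v'\|^2.$$
The Sudakov–Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increments has the larger expected supremum (see Chatterjee, 2005). It gives
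$$E\max_{v\in\mathcal V}f(X^\top v)\le\sqrt{3s}+W(\mathcal V)=o(\sqrt H).$$
Concentration with $\rho=2\sqrt L$ proves (10).

The unit vectors of $\mathcal K$ have width at most $(2+2/\eta)t_0\sqrt s+\sqrt{3s}=O(\sqrt H)$. Apply (F3) with $\rho=\sqrt H$ and take a union bound over the $e^{o(H)}$ sets $D$. This proves (9).

For (11), fix an integer $A$ and choose $As$ disjoint blocks in $S^c$, each of size $\lfloor(p-s)/(As)\rfloor$. Let $u_S=-\varsigma$. In each block, put $u_j=1/A$ at the largest $g_j$ and zero elsewhere. Then $u/\|u\|\in\mathcal C$, $\|u\|^2=s(1+1/A)$ and $Eg^\top u\sim st_0$. Since $A$ is arbitrary, $W(\mathcal C)\ge(1-o(1))\sqrt{2H}$. Now apply (F3) with $\rho=2\sqrt L$. ∎

We work on the event of Lemma 2.

**(a)** Let $(\hat\beta,D)$ be a partial optimum, and let $\mathcal O$ index the replaced responses. Obtain $\xi$, $\hat r$ and $\tilde X$ from $y-X\beta$, $y-X\hat\beta$ and $X$ by setting the rows in $D$ to zero. Then $\hat r=\xi-\tilde X\Delta$. Since $|D\cup\mathcal O|\le2K$, we can write $\xi=\|\xi\|v$ with $v\in\mathcal V$ vanishing on $D$.

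Comparing (2) at $\hat\beta$ and at $\beta$ gives
$$
\|\xi\|-v^\top X\Delta\le\|\hat r\|\le\|\xi\|+t(\sqrt s\,\|\Delta\|-\|\Delta_{S^c}\|_1).
$$
By (10), $\eta t_0\|\Delta_{S^c}\|_1\le(2+\eta)t_0\sqrt s\,\|\Delta\|$. Hence $\Delta\in\mathcal K$.

The optimality condition is $\tilde X^\top\hat r=t\|\hat r\|z$ for some $z\in\partial\|\hat\beta\|_1$. This holds trivially if $\hat r=0$. Moreover, $z^\top\Delta\ge\|\Delta_{S^c}\|_1-\sqrt s\|\Delta\|$. Using (10) again,
$$
\|\tilde X\Delta\|^2\le(t_0\|\xi\|-t\|\hat r\|)\|\Delta_{S^c}\|_1+\{o(\sqrt H)\|\xi\|+t\sqrt s\,\|\hat r\|\}\|\Delta\|.\tag{12}
$$
As $\Delta\in\mathcal K$, the right side is at most $O(\sqrt H)(\|\xi\|+\|\tilde X\Delta\|)\|\Delta\|$. By (9) and $H=o(n)$, it follows that $\|\tilde X\Delta\|\le o(1)\|\xi\|$. Thus $\|\hat r\|=(1+o(1))\|\xi\|$, and the first term on the right of (12) is nonpositive. Applying (9) once more,
$$
\max\{\|\Delta\|,\|X\Delta\|/\sqrt n\}\le(1+\eta+o(1))\sqrt{2H}\,\|\xi\|/n.\tag{13}
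$$

Let $D_*$ consist of $\mathcal O$ and the indices of the $k$ largest $|\varepsilon_i|$. Since $D$ indexes $K\ge|D_*|$ largest absolute residuals,
$$
\|\xi\|\le\|(y-X\hat\beta)_{D_*^c}\|+\|X\Delta\|\le\sqrt{T_k(\varepsilon^2)}+2\|X\Delta\|.
$$
By (13), the last term is $o(1)\|\xi\|$. Hence $\|\xi\|\le(1+o(1))\sqrt{T_k(\varepsilon^2)}$, and (13) proves (a).

**(b)** The argument follows the noise-barrier and large-signal method of Bellec (2018), made uniform over the weights. Let $X^+$ be the pseudoinverse, and choose a deterministic $M_n\ge1$ with $P(\sqrt p\,\|X^+\|>M_n)\le\delta^2$. We may assume $\sqrt p\,\|X^+\|\le M_n$. We may also assume $\|X\Delta\|\le\|\varepsilon\|$, since otherwise the claim follows from $H=o(n)$.

Put $b=X^+X\Delta$, so that $\|b\|_1\le M_n\|\varepsilon\|$. The vectors $\hat\beta$ and $\beta+b$ have the same fitted values, so $\|\hat\beta\|_1\le\|\beta+b\|_1$. This gives
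$$\|\Delta\|_1\le2\sqrt s\,\|\Delta\|+\|b\|_1.$$
Either $\|\Delta\|\le\|b\|_1$, or $\Delta\in\mathcal K$ and (9) gives $\|\Delta\|\le\|\varepsilon\|$. In both cases $\|\Delta\|\le M_n\|\varepsilon\|$. Thus $\hat\beta_S$ has signs $\varsigma$.

The optimality condition for (1) is $X^\top\Omega(\varepsilon-X\Delta)=\lambda z$, with $z_S=\varsigma$ and $\|z\|_\infty\le1$. Every $u\in\mathcal C$ satisfies $u^\top z\le0$. Therefore
$$
(\Omega\varepsilon)^\top Xu\le(Xu)^\top\Omega X\Delta\le(1+o(1))\sqrt n\,\|X\Delta\|.
$$
Since $\hat k\le k$, the vector $\Omega\varepsilon$ is a multiple of an element of $\mathcal V$, and $\|\Omega\varepsilon\|^2\ge T_k(\varepsilon^2)$. Maximize over $u\in\mathcal C$ and apply (11). ∎

### Proof of Theorem 4

**(a)** Apply Theorem 1(b) to $Z_i=\varepsilon_i^2$, with $k=\lfloor\kappa L\rfloor$ and with $(1+\eta)L$ in place of $L$. With probability $1-o(\delta)$,
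$$
T_k(\varepsilon^2)\le\{V(\kappa/(1+\eta))+\eta+o(1)\}\,n\sigma^2.
$$
Theorem 3(a) and continuity of $V$ give (3) for small $\eta$.

**(b)** Use Lemma 1 with $\theta=e^{1/\kappa}$ and $\pi_i=m/n$. Let $\varepsilon_i=\pm B_i$, with independent fair signs. Under both $P$ and $Q$, take the same $\beta$, with $s$ entries equal to $2M_n\sqrt n$. Both models satisfy C3, and $\sigma^2=m/n$ under $P$.

For $k=\lfloor\kappa L\rfloor$, under $Q$,
$$
T_k(\varepsilon^2)=(N-k)_+\ge\Big\{\theta-\frac{\kappa\varphi(\theta)}{1-\eta}-o_Q(1)\Big\}m.
$$
The deterministic part of the braces tends to $V(\kappa)>c^2$ as $\eta\downarrow0$. Fix $\eta$ small. By Theorem 3(b), up to $Q$-probability $o(1)$, the event $\{\hat k\le\kappa L\}$ implies
$$G_n=\{\|X\Delta\|/\sqrt n>c\sqrt{m/n}\,\sqrt{2H/n}\}.$$
A rule satisfying (3) has $P(G_n)\le\delta$. Lemma 1 gives $Q(G_n)\to0$, and hence $Q(\hat k\le\kappa L)\to0$. ∎
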